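# Computing Optimal Fair Subspaces for Kernel Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair representation for a kernel model can be described as a subspace of a reproducing kernel Hilbert space (RKHS). Tan, Yeom, Fredrikson and Talwalkar constructed a one-parameter family of such subspaces and computed their largest principal angles to a fair and a predictive subspace. We determine every trade-off that a subspace can attain. Given quadratic budgets for leakage in each protected direction and for loss in each predictive direction, one subspace meets all budgets if and only if each single pair of directions satisfies the spherical triangle inequality. The attainable budgets therefore form a convex set. This shows that the earlier construction is optimal under its own constraint, and yields an exact solution for any number of protected attributes with separate tolerances. The optimal subspace is computable in polynomial time in every Schatten $p$-norm with $p\ge2$. The problem becomes NP-hard if $p<2$, or if the dimension assumption of Tan et al. is weakened by one. We also give a generalization bound, and show that for Gaussian data our subspaces are optimal among all randomized nonlinear representations.

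## 1 Introduction

A fair representation restricts what a downstream model can learn about protected attributes such as race or gender. Since these attributes often carry information about the response, the restriction usually costs accuracy. For kernel models, Tan et al. (2020) gave this cost a geometric form. They use sufficient dimension reduction (SDR) to obtain a *fair subspace* $\mathcal F$ and a *predictive subspace* $\mathcal G$ of the RKHS. Their main theorem rotates $\mathcal G$ until it lies within a prescribed angle of $\mathcal F$, and computes the distance from the resulting *model subspace* to $\mathcal G$.

That theorem evaluates one construction, and it imposes the same tolerance on every protected direction. It does not cover a tight tolerance for race together with a looser one for age. It also does not give the best subspace under a bound on correlation, because the features predict some functions of an attribute better than others. Under such requirements, every admissible member of the family can lose almost all predictive signal even though another admissible subspace retains almost all of it.

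In this work, we characterize all attainable trade-offs under the same dimension assumption. We let the tolerance depend on the protected direction, and the permitted loss depend on the predictive direction. Each pair of directions gives an elementary necessary condition. Our main result, Theorem 1, states that these conditions are also sufficient for a single subspace to serve all pairs at once.

The proof has two steps. A simultaneous rank-one decomposition of two positive matrices turns the pairwise conditions into a positive contraction that meets the budgets. An algebraic Riccati equation then turns the contraction into an orthogonal projection of rank $\dim\mathcal G$, with no loss in any protected or predictive direction. The second step also gives an algorithm for arbitrarily many fairness constraints.

Finally, we apply the result to Gaussian models. It supplies fair Gaussian process priors with separate tolerances, and shows that for jointly Gaussian data neither nonlinearity nor randomization improves on a subspace.

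**Outline.** Section 2 expresses fairness and accuracy through two operators attached to a subspace. Section 3 gives the characterization, the complexity results and the generalization bound. Section 4 treats Gaussian models. Proofs and pseudo-code are in the appendix.

**Additional Related Work.** The closest later results concern invariant representations. Zhao et al. (2022) determine the feasible region of two scalars, the explained variances of a response and of an attribute. A closed form for one protected and one useful direction also appears in Alpay and Alpay (2026). Sadeghi et al. (2022) allow vector-valued variables, and optimize a weighted difference of two traces over RKHS encoders by an eigendecomposition. Such objectives correspond to one family of supporting hyperplanes of the matrix-valued region found here. To our knowledge, the region itself has not been characterized before.

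Zero tolerance can be handled by projection (Belrose et al., 2023; Kleindessner et al., 2023; Wei et al., 2023). Komiyama et al. (2018) solve a correlation-constrained problem for a single regressor, and Deronzier et al. (2026) condition a Gaussian process on approximate parity. Semidefinite relaxations of the set of projections are standard in fair PCA (Olfat and Aswani, 2019; Tantipongpipat et al., 2019), where they can return solutions of excess rank. For our problem the relaxation is exact for any number of constraints.

Our techniques have several precedents. Exactness under a dimension condition is known for trust-region problems (Jeyakumar and Li, 2014) and for linear programs on the Stiefel manifold (Song and Xia, 2023). For $\dim\mathcal G=1$, our second step is the familiar move along a direction that the constraints do not see. Woerdeman (2008) used Riccati equations to prove convexity of higher-rank numerical ranges. Our first step is a relative of the splitting theorem for bilinear forms dominated by two products of Hilbertian seminorms (see Haagerup and Musat, 2008; ElMursi, 2014), and of the simultaneous decompositions of Uhlmann (2000).

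## 2 Using Operators to Formulate the Trade-off

We first fix notation. Let $\mathcal H$ be a real Hilbert space, such as an RKHS or the span of the kernel functions at $n$ training points. All subspaces are closed, and $P_{\mathcal M}$ is the orthogonal projection onto $\mathcal M$. We write $\preceq$ for the positive semidefinite order, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_p$ for the Schatten norm, so that $\|\cdot\|_\infty=\|\cdot\|$ is the operator norm. The variables $X$, $S$ and $Y$ are the features, protected attributes and response.

The fair subspace $\mathcal F$ has finite codimension $m$, and we call $\mathcal S:=\mathcal F^\perp$ the *protected subspace*. The predictive subspace $\mathcal G$ has finite dimension $d\ge1$.

**Assumption 1.** $\dim\mathcal F\ge d$.

When $\dim\mathcal H=n$, this is the standing assumption $d+m\le n$ of Tan et al. (2020). It is automatic in infinite dimension.

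### 2.1 Leakage and Residual Operators

For a self-adjoint operator $T$ on $\mathcal H$ with $0\preceq T\preceq I$, define
$$L_T:=P_{\mathcal S}T|_{\mathcal S},\qquad R_T:=P_{\mathcal G}(I-T)|_{\mathcal G}.$$
When $T=P_{\mathcal M}$, we write $L_{\mathcal M}$ and $R_{\mathcal M}$, and call them the *leakage* and the *residual* of $\mathcal M$. For $s\in\mathcal S$ and $g\in\mathcal G$,
$$\langle s,L_{\mathcal M}s\rangle=\|P_{\mathcal M}s\|^2,\qquad \langle g,R_{\mathcal M}g\rangle=\|g-P_{\mathcal M}g\|^2 .$$
If $\dim\mathcal M=d$, the eigenvalues of $R_{\mathcal M}$ are the squared sines of the principal angles between $\mathcal M$ and $\mathcal G$. Hence
$$\|P_{\mathcal G}-P_{\mathcal M}\|^2=\|R_{\mathcal M}\|,\qquad \|P_{\mathcal G}-P_{\mathcal M}\|_p^p=2\operatorname{tr}R_{\mathcal M}^{p/2}.\tag{1}$$

Let $\sigma$ be the minimum of $\|P_{\mathcal F}g\|$ over unit $g\in\mathcal G$. For $\epsilon\in[0,1]$, Theorem 1 of Tan et al. (2020) constructs a $d$-dimensional subspace $\mathcal M_\epsilon$ with
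$$\|L_{\mathcal M_\epsilon}\|=1-\max\{\epsilon^2,\sigma^2\},\qquad
\|P_{\mathcal G}-P_{\mathcal M_\epsilon}\|=\max\left\{0,\ \epsilon\sqrt{1-\sigma^2}-\sigma\sqrt{1-\epsilon^2}\right\}.\tag{2}$$
They state the first identity in terms of $\|P_{\mathcal F}-P_{\mathcal M_\epsilon}\|$. That norm equals $1$ whenever $\dim\mathcal F>d$, so we use the one-sided gap $\|(I-P_{\mathcal F})P_{\mathcal M_\epsilon}\|=\|L_{\mathcal M_\epsilon}\|^{1/2}$, which is what their angle computation gives.

### 2.2 Fairness as Linear Matrix Inequalities

Let $C_j:\mathcal H\to\mathbb R^{m_j}$ be bounded linear maps with tolerances $\tau_j>0$, and take $\mathcal F=\bigcap_j\ker C_j$. We call $\mathcal M$ *admissible* if
$$|C_jf|\le\tau_j\|f\|\qquad\text{for all }f\in\mathcal M\text{ and }j=1,\dots,k.\tag{3}$$
Since $C_j^*$ has range in $\mathcal S$, condition (3) is equivalent to $C_jL_{\mathcal M}C_j^*\preceq\tau_j^2I$ for all $j$. It covers any combination of the following criteria.

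- *Separate principal angles.* If attribute $j$ has its own fair subspace $\mathcal F_j$, take $C_j=P_{\mathcal F_j^\perp}$ and $\tau_j^2=1-\epsilon_j^2$.
- *Statistical parity in covariance.* Take $C_jf=\operatorname{Cov}(f(X),\psi_j(S))$ for a vector $\psi_j$ of features of the attributes. If $\psi_j(S)$ has identity covariance and $\mathcal H$ carries the covariance inner product, then (3) bounds by $\tau_j$ the correlation of every model with every linear function of $\psi_j(S)$.
- *Equality of opportunity and equalized odds in covariance.* Take $C_jf=\operatorname{Cov}(f(X),\psi_j(S)\mid Y=y)$, for $y=1$ or for both labels.

These are moment conditions. Without distributional assumptions they do not imply independence.

## 3 Computing the Optimal Model Subspace

We now determine which leakages and residuals can occur together, and then optimize over them.

**Problem Setup.** A *budget* is a pair of positive semidefinite operators, $L$ on $\mathcal S$ and $R$ on $\mathcal G$. It assigns to unit vectors $s\in\mathcal S$ and $g\in\mathcal G$ the angles
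$$\alpha(s):=\arcsin\sqrt{\min\{1,\langle s,Ls\rangle\}},\qquad
\beta(g):=\arcsin\sqrt{\min\{1,\langle g,Rg\rangle\}}.$$
Thus $L_{\mathcal M}\preceq L$ and $R_{\mathcal M}\preceq R$ mean that each $s$ is within angle $\alpha(s)$ of $\mathcal M^\perp$, and each $g$ is within angle $\beta(g)$ of $\mathcal M$.

Under Assumption 1, fix a $d$-dimensional subspace $\mathcal N\subseteq\mathcal F$ containing $P_{\mathcal F}\mathcal G$. The space $\mathcal V:=\mathcal S\oplus\mathcal N$ has dimension $m+d$ and contains $\mathcal S$ and $\mathcal G$.

### 3.1 Characterizing the Attainable Trade-offs

**Theorem 1.** *Under Assumption 1, the following are equivalent for every budget $(L,R)$.*

*(a) There is a $d$-dimensional subspace $\mathcal M\subseteq\mathcal V$ with $L_{\mathcal M}\preceq L$ and $R_{\mathcal M}\preceq R$.*

*(b) There is an operator $0\preceq T\preceq I$ on $\mathcal H$ with $L_T\preceq L$ and $R_T\preceq R$.*

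*(c) For all unit vectors $s\in\mathcal S$ and $g\in\mathcal G$,*
$$\arcsin|\langle s,g\rangle|\le\alpha(s)+\beta(g).\tag{4}$$

Condition (b) shows that the attainable budgets form a convex set. It includes projections of every rank, so larger subspaces give no advantage. If $\mathcal S\cap\mathcal G=\{0\}$, then $\mathcal V=\mathcal S+\mathcal G$, so $\mathcal M$ uses no auxiliary directions.

Taking $R$ to be a multiple of the identity extends (2) to direction-dependent tolerances, with a matching lower bound.

**Corollary 1.** *Under Assumption 1, for every $L\succeq0$ on $\mathcal S$,*
$$\min_{\dim\mathcal M=d,\ L_{\mathcal M}\preceq L}\|P_{\mathcal G}-P_{\mathcal M}\|
=\sin\Big(\max\Big\{0,\ \sup_{s\in\mathcal S,\,\|s\|=1}\big[\arcsin\|P_{\mathcal G}s\|-\alpha(s)\big]\Big\}\Big).\tag{5}$$

For $L=(1-\epsilon^2)I$, the supremum is $\arccos\sigma-\arccos\epsilon$, and (5) becomes the second formula in (2). The subspace of Tan et al. is therefore optimal for a uniform tolerance.

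For separate tolerances, their whole family can be far from optimal. Take $\mathcal H=\mathbb R^3$, small $\omega>0$ and $\varphi=\omega^2$. Let two attributes have directions $s_\pm=\cos\varphi\,e_1\pm\sin\varphi\,e_2$, each with tolerance $\sin\varphi$. Let $\mathcal G$ be spanned by $g=\sin\omega\,e_1+\cos\omega\,e_2$. Then $\mathcal M_\epsilon$ is spanned by $\pm\epsilon e_3+\sqrt{1-\epsilon^2}\,g$, and it is admissible only if
$$\|P_{\mathcal M_\epsilon}g\|=\sqrt{1-\epsilon^2}\le\frac{\sin\varphi}{\sin(\omega+\varphi)}.$$
This bound tends to $0$ with $\omega$. In contrast, $\mathcal M=\operatorname{span}\{e_2\}$ is admissible and has $\|P_{\mathcal M}g\|=\cos\omega\to1$.

### 3.2 Optimizing under Several Fairness Constraints

To allow predictive directions of unequal importance, let $A:\mathbb R^d\to\mathcal G$ be linear and define
$$\operatorname{acc}(\mathcal M):=\min_{|u|=1}\|P_{\mathcal M}Au\|.$$
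If $A$ is an isometry and $\dim\mathcal M=d$, then $\operatorname{acc}(\mathcal M)^2=1-\|P_{\mathcal G}-P_{\mathcal M}\|^2$. Let $a_\star$ be the best accuracy of an admissible subspace of any dimension. Under Assumption 1, applying Theorem 1 to the budgets $(L_T,R_T)$ gives
$$a_\star^2=\max\left\{\lambda_{\min}(A^*TA)\ :\ 0\preceq T\preceq I\text{ on }\mathcal V,\ \ C_jTC_j^*\preceq\tau_j^2I\text{ for all }j\right\},\tag{6}$$
and a $d$-dimensional subspace attains this value. The matrix variable in this semidefinite program has order $m+d$, whatever the sample size.

For one constraint, the pairwise condition (4) reduces the program to a search over one scalar.

**Corollary 2.** *Under Assumption 1, if (3) consists of a single constraint $(C,\tau)$, then*
$$a_\star=\min_{|u|=1}\ \max_{\|f\|\le1,\ |Cf|\le\tau}\langle Au,f\rangle
=\inf_{0<t\le1}\lambda_{\min}\Big(A^*\big(tI+(1-t)\tau^{-2}C^*C\big)^{-1}A\Big)^{1/2}.\tag{7}$$

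In the worst case over tasks $u$, one $d$-dimensional representation is thus as good as a fair model chosen separately for each task.

With several constraints this can fail, which is why we need (6). Let $\mathcal H=\mathbb R^3\oplus\mathbb R^2$, with $C_jf=f_j$ and $\tau_j^2=1/3$ for $j=1,2,3$. Let $A$ be an isometry onto the plane $\{g\in\mathbb R^3:\sum_jg_j=0\}$. For a unit vector $g$ in this plane, $f=\operatorname{sign}(g)/\sqrt3$ gives $\langle g,f\rangle\ge\sqrt{2/3}$. However, every admissible subspace has $2\operatorname{acc}(\mathcal M)^2\le\operatorname{tr}L_{\mathcal M}\le1$.

We next ask when the nearest admissible subspace can be found efficiently. In the following theorem $\mathcal H$ is a Euclidean space. The matrices $C_j$, the numbers $\tau_j^2$ and a basis of $\mathcal G$ are rational.

**Theorem 2.** *Fix a rational $p\ge1$, or $p=\infty$. Consider minimizing $\|P_{\mathcal G}-P_{\mathcal M}\|_p$ over admissible $d$-dimensional subspaces. An $\eta$-solution is a $d$-dimensional subspace that satisfies (3) with tolerances $\tau_j+\eta$ and whose objective is at most the minimum plus $\eta$.*

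*(i) If $p\ge2$ and $\dim\mathcal F\ge d$, an $\eta$-solution can be computed in time polynomial in the input length and $\log(1/\eta)$.*

*(ii) For every fixed $d\ge1$, on instances with $\dim\mathcal F=d-1$, it is NP-hard to decide whether an admissible $d$-dimensional subspace exists. It is also NP-hard to decide whether $a_\star>0$.*

*(iii) If $p<2$, computing an $\eta$-solution is NP-hard, even when $\dim\mathcal F=d$ and $1/\eta$ is polynomial in the input length.*

Both thresholds in (i) are therefore sharp unless $\mathrm P=\mathrm{NP}$. The hard instances use only principal-angle constraints, each with one protected direction. In (i) and (iii), $d$ is part of the input.

### 3.3 Generalizing to Unseen Data

Convexity also controls the cost of tightening the tolerances to absorb sampling error. Let $\mathcal H$ be a separable RKHS of dimension at least $d+\sum_jm_j$, whose kernel satisfies $\kappa(x,x)\le1$. Let $\psi_j(S)\in\mathbb R^{m_j}$ and $\chi(Y)\in\mathbb R^d$ have norm at most $1$, and set
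$$C_jf=\operatorname{Cov}(f(X),\psi_j(S)),\qquad A^*f=\operatorname{Cov}(f(X),\chi(Y)).$$
Here $\mathcal G$ is any $d$-dimensional subspace containing the range of $A$. Let $\widehat C_j$ and $\widehat A$ be the empirical versions from $n$ i.i.d. examples.

**Proposition 1.** *Let $\delta\in(0,1)$ and*
$$\eta:=\frac{3}{\sqrt n}\Big(1+\sqrt{2\log\tfrac{2k+3}{\delta}}\Big),$$
*and suppose that $\tau:=\min_j\tau_j\ge2\eta$. Let $\widehat{\mathcal M}$ be a $d$-dimensional subspace that maximizes the empirical accuracy under the constraints $(\widehat C_j,\tau_j-\eta)$. With probability at least $1-\delta$, it satisfies the population constraints (3) exactly, and*
$$\operatorname{acc}(\widehat{\mathcal M})\ge(1-2\eta/\tau)\,a_\star-2\eta .$$

The bound needs no eigengap, elliptical distribution or SDR model. It concerns covariance operators, so it should not be read as a faster rate for the SDR estimator behind the $O_P(n^{-1/4})$ term of Tan et al.

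## 4 Application to Gaussian Models

Our subspaces can replace $\mathcal M_\epsilon$ in the fair Gaussian process of Tan et al. (2020). If $f_1,\dots,f_d$ is a basis of $\mathcal M$ and $w$ is a Gaussian vector, every sample path of $\sum_iw_if_i$ lies in $\mathcal M$. Hence all prior and posterior samples satisfy each constraint in (3).

For Gaussian data, Theorem 1 also compares subspaces with arbitrary representations. By a *representation* we mean any random variable $Z$ that is conditionally independent of $(S,Y)$ given $X$. Write $\rho$ for maximal correlation and $\mathrm I$ for mutual information.

**Corollary 3.** *Let $(X,S,Y)\in\mathbb R^q\times\mathbb R^m\times\mathbb R^d$ be jointly Gaussian, with $\operatorname{Cov}X$ and $\operatorname{Cov}S$ nonsingular and $q\ge m+d$. For every representation $Z$ there is $W\in\mathbb R^{q\times d}$ such that $Z'=W^\top X$ satisfies*
$$\mathbb E\operatorname{Cov}(Y\mid Z')\preceq\mathbb E\operatorname{Cov}(Y\mid Z),\qquad
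\rho(Z',S_J)\le\rho(Z,S_J),\qquad \mathrm I(Z';S_J)\le\mathrm I(Z;S_J)$$
*simultaneously for all subvectors $S_J$ of $S$.*

Thus $d$ deterministic linear features predict every linear function of $Y$ at least as well as $Z$ does, and by both measures they reveal no more about any group of attributes.

## 5 Conclusions

We have shown that the triangle inequality for pairs of directions is the only obstruction to a trade-off between leakage and residual. This extends the theorem of Tan et al. from one curve to the entire attainable region, and makes separate tolerances tractable under their own dimension assumption. Our results are theoretical, and an empirical comparison is left for future work. Another open direction is to treat constraints on the full distribution of the predictions for non-Gaussian data.

## A Appendix

### A.1 Proofs

For a symmetric matrix $D$, let $D_+$ be its positive part. We use the identity $\operatorname{tr}D_+=\max_{0\preceq T\preceq I}\operatorname{tr}DT$.

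**Lemma 1.** *For positive semidefinite matrices $Z_1,Z_2$ of the same order, there are finitely many pairs $g_i\in\operatorname{ran}Z_1$, $s_i\in\operatorname{ran}Z_2$ such that*
$$Z_1=\sum_ig_ig_i^\top,\qquad Z_2=\sum_is_is_i^\top,\qquad
\operatorname{tr}(Z_1-Z_2)_+=\sum_i\operatorname{tr}(g_ig_i^\top-s_is_i^\top)_+ .$$

*Proof.* Suppose the ranges share a vector $w\ne0$. Subtract $tww^\top$ from both matrices, where $t>0$ is the largest value that keeps both positive semidefinite. At least one rank drops, the difference is unchanged, and the pair $g=s=\sqrt t\,w$ contributes zero to the last sum. Repeating this step, we may assume that the ranges intersect trivially.

Let the ranks be $r_1$ and $r_2$. If either is zero, pair any rank-one decomposition of the other matrix with zero vectors. Otherwise restrict to the sum of the ranges, and write $Z_1=UU^\top$ and $Z_2=WW^\top$ with $r_1$ and $r_2$ columns. The matrix $[U\ W]$ is invertible. By Sylvester's law of inertia, $D=Z_1-Z_2$ has $r_1$ positive and $r_2$ negative eigenvalues.

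In an orthonormal eigenbasis of $D$, split the rows of $U$ and $W$ according to the sign of the eigenvalue. The blocks of $D$ give
$$U_+U_+^\top-W_+W_+^\top\succ0,\qquad W_-W_-^\top-U_-U_-^\top\succ0,\qquad U_+U_-^\top=W_+W_-^\top .$$
The first relation shows that the square matrix $U_+$ is invertible. With $\Lambda:=U_+^{-1}W_+$ we obtain
$$W_+=U_+\Lambda,\qquad U_-=W_-\Lambda^\top,\qquad \|\Lambda\|<1.$$
Replacing $U,W$ by $UO_1,WO_2$ for orthogonal $O_1,O_2$ preserves $Z_1,Z_2$ and replaces $\Lambda$ by $O_1^\top\Lambda O_2$. We may therefore take $\Lambda$ to be rectangular diagonal, with entries $\lambda_i\in[0,1)$.

Let $a_i$ and $b_i$ be the columns of $U_+$ and $W_-$, viewed as vectors in the positive and negative eigenspaces of $D$. Pad the lists $a_i,b_i,\lambda_i$ with zeros to length $\max\{r_1,r_2\}$. The columns of $U$ and $W$, padded with zeros, are
$$g_i=a_i+\lambda_ib_i,\qquad s_i=\lambda_ia_i+b_i.$$
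Hence $g_ig_i^\top-s_is_i^\top=(1-\lambda_i^2)(a_ia_i^\top-b_ib_i^\top)$. Since $a_i\perp b_i$, its positive part is $(1-\lambda_i^2)a_ia_i^\top$. These positive parts sum to the block of $D$ on its positive eigenspace, which is $D_+$. ∎

The next lemma uses a classical fact from linear-quadratic control (Lancaster and Rodman, 1995). For a real square matrix $J$ and $W\succ0$, the Riccati equation
$$\Xi^2+J^\top\Xi+\Xi J=W\tag{8}$$
has a real symmetric solution $\Xi\succ0$ such that all eigenvalues of $J+\Xi$ have positive real part. This is the case of state matrix $-J$ and input matrix $I$, which form a controllable pair.

**Lemma 2.** *Let $B,K,V,D$ be real $d\times d$ matrices with $D\succeq0$. There is a matrix $\Delta$ such that $(V+\Delta)^\top(V+\Delta)=V^\top V+D$ and $B^\top\Delta K^\top$ is symmetric positive semidefinite.*

*Proof.* First let $B$ and $K$ be invertible and $D\succ0$. Set
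$$E=BK^{-\top},\qquad J=VE^{-1},\qquad W=E^{-\top}DE^{-1}.$$
Let $\Xi$ solve (8), and put $\Delta=\Xi E$. Then $V+\Delta=(J+\Xi)E$, so
$$(V+\Delta)^\top(V+\Delta)=E^\top(J^\top J+W)E=V^\top V+D,\qquad B^\top\Delta K^\top=B^\top\Xi B\succeq0 .$$

In general, approximate $B$ and $K$ by invertible matrices, and $D$ by positive definite matrices. The solutions stay bounded, because $\|\Delta\|\le\|V\|+\|V^\top V+D\|^{1/2}$. Both conclusions pass to the limit along a convergent subsequence. ∎

**Proof of Theorem 1.** Taking $T=P_{\mathcal M}$ shows that (a) implies (b).

*(b) implies (c).* Fix unit vectors $s$ and $g$. Define $a,b\in[0,\pi/2]$ by $\sin^2a=\langle s,Ts\rangle$ and $\sin^2b=\langle g,(I-T)g\rangle$. Then $a\le\alpha(s)$ and $b\le\beta(g)$. The Cauchy–Schwarz inequality for $T$ and for $I-T$ gives
$$|\langle s,g\rangle|\le|\langle s,Tg\rangle|+|\langle s,(I-T)g\rangle|\le\sin a\cos b+\cos a\sin b=\sin(a+b).$$
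This proves (4) if $a+b\le\pi/2$, and (4) is trivial otherwise. Note that the argument uses the budgets only at the given pair $(s,g)$.

*(c) implies (b).* We work in orthonormal coordinates on $\mathcal V$. We first show that, for all $s\in\mathcal S$ and $g\in\mathcal G$,
$$\|g\|^2-\langle g,Rg\rangle-\langle s,Ls\rangle\le\operatorname{tr}(gg^\top-ss^\top)_+ .\tag{9}$$
This is clear if either vector is zero. Otherwise normalize them to $\hat s,\hat g$, choosing signs so that $\langle\hat s,\hat g\rangle=\sin\theta$ with $\theta\in[0,\pi/2]$. Write $\hat g=\cos\theta\,e+\sin\theta\,\hat s$ for a unit vector $e\in\mathcal V$ orthogonal to $\hat s$. Put
$$\varphi=\min\{\theta,\alpha(\hat s)\},\qquad x=\cos\varphi\,e+\sin\varphi\,\hat s.$$
By (4), $0\le\theta-\varphi\le\beta(\hat g)$. Therefore
$$\langle x,\hat s\rangle^2=\sin^2\varphi\le\langle\hat s,L\hat s\rangle,\qquad
1-\langle x,\hat g\rangle^2=\sin^2(\theta-\varphi)\le\langle\hat g,R\hat g\rangle .$$
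The left side of (9) is thus at most $x^\top(gg^\top-ss^\top)x$. As $x$ is a unit vector, (9) follows.

Now consider the set of pairs $(L',R')$ such that $L'\succeq L_T$ and $R'\succeq R_T$ for some $0\preceq T\preceq I$ on $\mathcal V$. It is the sum of a compact convex set and a closed convex cone, so it is closed and convex. Suppose it does not contain $(L,R)$. Strict separation gives self-adjoint $Z_{\mathcal S}$ on $\mathcal S$ and $Z_{\mathcal G}$ on $\mathcal G$ such that the value of $\operatorname{tr}Z_{\mathcal S}L'+\operatorname{tr}Z_{\mathcal G}R'$ at $(L,R)$ is below its infimum over the set. This infimum is finite, so $Z_{\mathcal S},Z_{\mathcal G}\succeq0$. Extending both by zero to $\mathcal V$, we get
$$\operatorname{tr}Z_{\mathcal S}L+\operatorname{tr}Z_{\mathcal G}R
<\min_{0\preceq T\preceq I}\big[\operatorname{tr}Z_{\mathcal S}T+\operatorname{tr}Z_{\mathcal G}(I-T)\big]
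=\operatorname{tr}Z_{\mathcal G}-\operatorname{tr}(Z_{\mathcal G}-Z_{\mathcal S})_+ .$$
Apply Lemma 1 to $(Z_{\mathcal G},Z_{\mathcal S})$ and sum (9) over the resulting pairs. This gives
$$\operatorname{tr}Z_{\mathcal G}-\operatorname{tr}Z_{\mathcal G}R-\operatorname{tr}Z_{\mathcal S}L\le\operatorname{tr}(Z_{\mathcal G}-Z_{\mathcal S})_+,$$
a contradiction. So a suitable $T$ exists on $\mathcal V$, and we extend it by zero to $\mathcal H$.

*(b) implies (a).* Compressing $T$ to $\mathcal V$ changes neither $L_T$ nor $R_T$. Identify $\mathcal V=\mathcal S\oplus\mathcal N$ with $\mathbb R^m\oplus\mathbb R^d$. Let the columns of $G$ be an orthonormal basis of $\mathcal G$. Choose an $(m+d)\times d$ matrix $\Pi$ with orthonormal columns whose range contains that of $T^{1/2}G$, and write
$$G=\begin{pmatrix}B_0\\B\end{pmatrix},\qquad U:=T^{1/2}\Pi=\begin{pmatrix}U_0\\V\end{pmatrix},\qquad K:=G^\top U,\qquad D:=I-U^\top U .$$
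Then $UU^\top\preceq T$, $D\succeq0$ and $KK^\top=G^\top TG$.

Take $\Delta$ from Lemma 2, and let $\mathcal M$ be the range of
$$U':=\begin{pmatrix}U_0\\V+\Delta\end{pmatrix}.$$
We have $U'^\top U'=U^\top U+D=I$. Hence $\dim\mathcal M=d$ and $P_{\mathcal M}=U'U'^\top$. The leakage $L_{\mathcal M}=U_0U_0^\top$ is also the upper left block of $UU^\top$, so $L_{\mathcal M}\preceq L_T$. Finally, $G^\top U'=K+B^\top\Delta$, and so
$$G^\top P_{\mathcal M}G=KK^\top+2B^\top\Delta K^\top+B^\top\Delta\Delta^\top B\succeq G^\top TG .$$
This says that $R_{\mathcal M}\preceq R_T$. ∎

**Proof of Corollary 1.** Let $\beta\in[0,\pi/2]$. By (1), $\|P_{\mathcal G}-P_{\mathcal M}\|\le\sin\beta$ is equivalent to $R_{\mathcal M}\preceq(\sin^2\beta)I$. Maximizing the left side of (4) over $g$ shows that this budget is attainable exactly when $\arcsin\|P_{\mathcal G}s\|\le\alpha(s)+\beta$ for all unit $s\in\mathcal S$. The least such $\beta$ gives (5). ∎

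**Proof of Corollary 2.** Let $c$ be the min-max value in (7). If $\mathcal M$ is admissible, its unit ball is feasible for the inner maximum. Hence $a_\star\le c$.

For the converse, assume $c>0$. Then $\|Au\|\ge c|u|$, so $A$ is a bijection onto $\mathcal G$. Also $\mathcal S=\operatorname{ran}C^*$. Writing $\dagger$ for the pseudoinverse, define a budget by
$$\langle s,Ls\rangle=\tau^2|(C^*)^\dagger s|^2,\qquad\langle Au,RAu\rangle=\|Au\|^2-c^2|u|^2 .$$
Then $L_T\preceq L$ is equivalent to $CTC^*\preceq\tau^2I$, and $R_{\mathcal M}\preceq R$ is equivalent to $\operatorname{acc}(\mathcal M)\ge c$.

Given a unit vector $u$, choose a feasible $f$ with $\langle Au,f\rangle\ge c$. The operator $T=\langle f,\cdot\rangle f$ satisfies $0\preceq T\preceq I$ and $L_T\preceq L$. At $g=Au/\|Au\|$ it also satisfies $\langle g,(I-T)g\rangle\le\langle g,Rg\rangle$. The proof that (b) implies (c) therefore gives (4) for this $g$ and every $s$. Every unit $g\in\mathcal G$ arises in this way, so Theorem 1 yields $a_\star\ge c$.

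For the second equality, the point $f=0$ is strictly feasible. By Lagrange duality the inner maximum equals
$$\inf_{a>0,\ b\ge0}\ \tfrac14\big\langle Au,(aI+b\tau^{-2}C^*C)^{-1}Au\big\rangle+a+b .$$
Excluding $a=0$ is harmless, since increasing $a$ by $\zeta$ raises the dual function by at most $\zeta$. Substitute $(a,b)=\mu(t,1-t)$ and minimize over $\mu>0$. The result is
$$\inf_{0<t\le1}\big\langle Au,(tI+(1-t)\tau^{-2}C^*C)^{-1}Au\big\rangle^{1/2}.$$
Exchanging the infima over $u$ and $t$ gives (7). ∎

**Proof of Theorem 2.** *(i)* By (1), the objective is $2^{1/p}\|R_{\mathcal M}\|_{p/2}^{1/2}$. For $p\ge2$, the norm $\|\cdot\|_{p/2}$ is convex, and it is monotone on positive semidefinite matrices. By Theorem 1, it suffices to minimize $\|R_T\|_{p/2}$ over the feasible set of (6) and convert the minimizer to a subspace.

It remains to check that polynomial precision suffices. We use the ellipsoid method (Grötschel et al., 1988). Consider a convex body with a polynomial-time weak separation oracle and known inner and outer balls of radii $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The method minimizes an efficiently computable Lipschitz convex function on this body to accuracy $\zeta$, in time polynomial in the input length and $\log(1/\zeta)$.

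Orthonormal coordinates can be computed to any precision by rational Gram–Schmidt followed by normalization. Since $\tau_j>0$, the feasible set of (6) contains a suitable ball around a small multiple of $I$. We find a near-minimizer and move it slightly toward this center. This gives a feasible $T$ that is $\zeta$-optimal and satisfies $T\succeq\zeta2^{-\mathrm{poly}}I$. In the proof of Theorem 1 we may then use $U=TG(G^\top TG)^{-1/2}$.

Round $B,K,V,D$ within $\zeta$ to rational matrices of polynomial length, with $B,K$ invertible and $D\succ0$. The data $J,W$ of (8) are then rational and of polynomial length. Consider the convex set
$$\{\Xi'\succeq0:\ \Xi'^2+J^\top\Xi'+\Xi'J\preceq W\}.$$
It contains a ball of radius $2^{-\mathrm{poly}}$ around a small multiple of $I$, and its members satisfy $\|J+\Xi'\|^2\le\|J^\top J+W\|$. For any member $\Xi'$, the difference $\Theta=\Xi-\Xi'$ satisfies
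$$(J+\Xi)^\top\Theta+\Theta(J+\Xi)\succeq\Theta^2\succeq0.$$
Lyapunov's theorem gives $\Theta\succeq0$, and hence $\|\Theta\|\le\operatorname{tr}\Xi-\operatorname{tr}\Xi'$. Maximizing the trace over the set therefore computes $\Xi$, and so $\Delta$, to any precision in polynomial time.

The matrices $B,K,V,D,\Delta$ all have norm $O(1)$. The conclusions of Lemma 2 thus hold for the unrounded data up to $O(\zeta)$. It follows that $U'^\top U'=I+O(\zeta)$, and that the range $\mathcal M$ of $U'$ satisfies $L_{\mathcal M}\preceq L_T+O(\zeta)I$ and $R_{\mathcal M}\preceq R_T+O(\zeta)I$. Taking $\zeta=\eta^22^{-\mathrm{poly}}$ gives an $\eta$-solution.

*(ii)* It is NP-complete to decide whether a 3-uniform hypergraph on $\{1,\dots,N\}$ has a two-coloring with no monochromatic edge (Lovász, 1973). Given such a hypergraph, impose on $\mathcal H=\mathbb R^N\oplus\mathbb R^{d-1}$ the constraints
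$$|f_i|\le N^{-1/2}\|f\|\quad(i\le N),\qquad |f_a+f_b+f_c|\le N^{-1/2}\|f\|\quad(\{a,b,c\}\text{ an edge}).\tag{10}$$
Then $\mathcal F=\mathbb R^{d-1}$. Let $A$ be an isometry onto $\mathcal G=\operatorname{span}\{e_1\}\oplus\mathbb R^{d-1}$.

A valid coloring $x\in\{\pm N^{-1/2}\}^N$ gives the admissible subspace $\operatorname{span}\{x\}\oplus\mathbb R^{d-1}$, whose accuracy is $N^{-1/2}$. Conversely, an admissible subspace of dimension at least $d$ contains a unit vector $x\in\mathbb R^N$. The first constraints force $|x_i|=N^{-1/2}$ for all $i$, and the others force its signs to be a valid coloring. Subspaces of dimension below $d$ have accuracy zero. Both claims follow.

*(iii)* Impose (10) on $\mathcal H=\mathbb R^N\oplus\mathbb R^N$, and let $\mathcal G=\mathcal S$ be the first summand. Then $d=\dim\mathcal F=N$ and $R_{\mathcal M}=I-L_{\mathcal M}$. If $L_{\mathcal M}$ has eigenvalues $\lambda_i$, then (1) gives
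$$\Phi:=\tfrac12\|P_{\mathcal G}-P_{\mathcal M}\|_p^p=N-\sum_ih(\lambda_i),\qquad h(\lambda):=1-(1-\lambda)^{p/2}.$$
A valid coloring, together with $N-1$ directions in $\mathcal F$, spans an admissible subspace with $\Phi=N-1$.

Suppose there is no valid coloring. Let $L\succeq0$ satisfy the matrix inequalities $C_jLC_j^*\le1/N$ corresponding to (10). Then $\operatorname{tr}L\le1$. For an eigenvalue $\lambda$ of $L$ with unit eigenvector $x$, put $y=\sqrt{N\lambda}\,x$. Since $\lambda xx^\top\preceq L$, we have $|y_i|\le1$ for all $i$ and $|y_a+y_b+y_c|\le1$ for all edges.

Let $\gamma=3/(4N)$. If $\lambda>1-\gamma$, then $\sum_i(1-y_i^2)<3/4$, so every $|y_i|>1/2$. The signs of $y$ would then be a valid coloring. Hence all eigenvalues of $L$ are at most $1-\gamma$. The function $h$ is convex and $h(0)=0$, so
$$\sum_ih(\lambda_i(L))\le\frac{h(1-\gamma)}{1-\gamma}\operatorname{tr}L\le1-(\gamma^{p/2}-\gamma)\le1-\frac{c_p}{N},$$
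where $c_p=\frac34\big((4/3)^{1-p/2}-1\big)>0$.

For an $\eta$-solution $\mathcal M$, apply this to $L=L_{\mathcal M}/(1+\eta\sqrt N)^2$. The rescaling changes each eigenvalue by at most $2\eta\sqrt N$, so
$$\Phi\ge N-1+c_p/N-N(2\eta\sqrt N)^{p/2}.$$
If a valid coloring exists, an $\eta$-solution has $\Phi\le N-1+O(N\eta)$. A sufficiently small inverse-polynomial $\eta$ separates the two cases. ∎

**Proof of Proposition 1.** Consider the mean of $n$ i.i.d. vectors of norm at most $1$ in a Hilbert space. Its expected distance from its expectation is at most $n^{-1/2}$. By McDiarmid's inequality, the distance exceeds $\eta/3$ with probability at most $\delta/(2k+3)$.

Apply this to $\kappa(\cdot,X)$, to the $k+1$ vectors $\psi_j(S)$ and $\chi(Y)$, and to their tensor products with $\kappa(\cdot,X)$. Each covariance operator is a mean of products minus a product of means. Thus, with probability at least $1-\delta$,
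$$\|\widehat A-A\|\le\eta,\qquad\|\widehat C_j-C_j\|\le\eta\quad\text{for all }j.$$
On this event $\|C_jP_{\widehat{\mathcal M}}\|\le(\tau_j-\eta)+\eta$, which is (3).

Let $\mathcal M_\star$ attain $a_\star$, and put $T=(1-2\eta/\tau)^2P_{\mathcal M_\star}$. For every $j$ and every unit $u$,
$$\|\widehat C_jT^{1/2}\|\le(1-2\eta/\tau)(\tau_j+\eta)\le\tau_j-\eta,\qquad
\|T^{1/2}\widehat Au\|\ge(1-2\eta/\tau)a_\star-\eta .$$
The empirical problem satisfies Assumption 1. By Theorem 1, its optimal accuracy is therefore at least $(1-2\eta/\tau)a_\star-\eta$. Replacing $\widehat A$ by $A$ loses at most a further $\eta$. ∎

**Proof of Corollary 3.** Center all variables. Let $\mathcal H$ be the space of linear functions of $X$ with the covariance inner product. Let $\mathcal S$ be spanned by the $\mathbb E[S_i\mid X]$, and let $\mathcal G$ be a $d$-dimensional subspace containing the $\mathbb E[Y_i\mid X]$. Assumption 1 holds because $q\ge m+d$.

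As in Zhao et al. (2022), we encode $Z$ by the operator $T$ defined by
$$\langle f,Tf'\rangle=\operatorname{Cov}(\mathbb E[f\mid Z],\mathbb E[f'\mid Z]).$$
The law of total variance gives $0\preceq T\preceq I$. Apply Theorem 1 to $(L_T,R_T)$, and let the coordinates of $Z'$ be a basis of the resulting $\mathcal M$.

By Gaussianity, $\mathbb E[f\mid Z']=P_{\mathcal M}f$. By conditional independence, $\mathbb E[S\mid Z]=\mathbb E[\mathbb E[S\mid X]\mid Z]$, and likewise for $Y$ and for $Z'$. Hence
$$\operatorname{Cov}\mathbb E[S\mid Z']\preceq\operatorname{Cov}\mathbb E[S\mid Z],\qquad
\operatorname{Cov}\mathbb E[Y\mid Z']\succeq\operatorname{Cov}\mathbb E[Y\mid Z].$$
The second inequality is equivalent to the claim about $Y$.

The definition of maximal correlation and the Gaussian maximum-entropy bound give
$$\rho(Z,S_J)^2\ge\max_{v\ne0}\frac{\operatorname{Var}\mathbb E[v^\top S_J\mid Z]}{\operatorname{Var}(v^\top S_J)},\qquad
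\mathrm I(Z;S_J)\ge\frac12\log\frac{\det\operatorname{Cov}S_J}{\det(\operatorname{Cov}S_J-\operatorname{Cov}\mathbb E[S_J\mid Z])}.$$
Both are equalities for the jointly Gaussian pair $(Z',S_J)$. For the first, this is the classical fact that the maximal correlation of Gaussian vectors is their largest canonical correlation (Lancaster, 1966). Both right sides are monotone in $\operatorname{Cov}\mathbb E[S_J\mid Z]$, which completes the proof. ∎

### A.2 Implementation

Algorithm 1 summarizes the construction. In an RKHS, its first step needs only inner products, which the kernel supplies.

**Algorithm 1.** Compute an optimal model subspace from $A$ and $(C_j,\tau_j)_{j\le k}$.

1. Compute orthonormal bases of $\mathcal S=\sum_j\operatorname{ran}C_j^*$ and of $\mathcal N$. In these coordinates, let $G$ be an orthonormal basis of $\mathcal G$, with last $d$ rows $B$.
2. Solve (6) for $T$. For a Schatten objective with $p\ge2$, minimize $\|R_T\|_{p/2}$ over the same set.
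3. Compute a thin QR factorization of $T^{1/2}G$, with orthonormal factor $\Pi$. Set $U=T^{1/2}\Pi$, $K=G^\top U$ and $D=I-U^\top U$. Let $V$ be the last $d$ rows of $U$.
4. If necessary, perturb $B$ and $K$ to be invertible and $D$ to be positive definite. Set $E=BK^{-\top}$, and solve (8) with $J=VE^{-1}$ and $W=E^{-\top}DE^{-1}$.
5. Add $\Xi E$ to the last $d$ rows of $U$, and return the span of its columns.
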